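# Causality-aware confounding adjustment versus nonlinear residualization in anticausal prediction tasks based on arbitrary learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kinds of confounding adjustment compete in anticausal prediction. Residualization and its nonlinear descendants aim to make the features independent of the confounders. Causality-aware adjustment makes them independent of the confounders given the outcome. Chaibub Neto (2020) conjectured that the second kind predicts better with linear learners, and left nonlinear learners open. We compare the causality-aware features with *every* representation that is independent of the confounders, allowing arbitrary learners.

For a binary outcome, the causality-aware features are at least as good for every loss and every noise distribution. In fact, residualizing is at least as harmful as erasing the features of a random fraction $R^2$ of the subjects, where $R^2$ is the share of outcome variance explained by the confounders. This fraction is sharp. With three or more classes, the causality-aware features are guaranteed to be at least as good *if and only if the loss is logarithmic*. Residualization can then gain up to 25 percentage points of accuracy, but no more. With many outcomes, its smallest possible risk is exactly Shannon's distortion-rate function. In regression with Gaussian noise, the guarantee therefore holds for every number of outcomes only when they are Gaussian.

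## 1 Introduction

Machine learning models for diagnosis are routinely trained on data in which age, sex or acquisition site affects the features and is also associated with the disease. Such tasks are anticausal, since the outcome $Y$ causes the features $X$. A modeler who observes the confounders $A$ must decide how to remove their influence.

The usual choice is to regress $X$ on $A$ and keep the residuals [1]. Nonlinear learners can recover the confounders from these residuals [2], so stronger methods, such as adversarial training [3] and conditional quantile transformations [4], aim at features that are fully independent of $A$. The causality-aware alternative [5, 6] removes only the direct effect of $A$ on $X$. Its features are independent of $A$ given $Y$. In the fairness literature these two targets are called demographic parity and equalized odds [7].

Chaibub Neto [6] showed that linear residualization multiplies the covariance between each causality-aware feature and the outcome by $1-R^2$. He conjectured that linear learners therefore do better with causality-aware features, proved this for mean squared error with up to two features, and left nonlinear learners for future work. The underlying question is whether any method that makes the features independent of the confounders can outperform the causality-aware adjustment.

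Much is known about the cost of independence itself. There are additive lower bounds on classification error [8], and bounds for logarithmic and squared losses [9]. Strack and Yang [10] describe all signals that are independent of a given variable. He, Sandomirskiy and Tamuz [11] find the most informative such signal when a binary outcome is observed exactly, and name noisy observation as a direction for further research. Bargh et al. [12] illustrate the conflict between the two targets on a shared ROC curve. To our knowledge, no earlier result determines when one target always predicts better than the other.

In this paper we answer that question for every loss and every finite number of classes. The guarantee holds exactly when there are two classes or the loss is logarithmic. We then determine how badly it can fail, for multiclass accuracy and for tasks with many outcomes. All results concern population-level performance.

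## 2 Background

### 2.1 Notation and performance definitions

All variables take values in standard Borel spaces. We write $I$ for mutual information in nats and $\mathrm{TV}$ for total variation distance. For a finite outcome, $\pi_y=P(Y=y)>0$ and $\pi_y(A)=P(Y=y\mid A)$. For a binary or real outcome,
$$R^2=\frac{\operatorname{Var}(E[Y\mid A])}{\operatorname{Var}(Y)}.$$

A *loss* is a measurable function $\ell(y,d)\in[0,\infty)$ of the outcome and a decision. The *risk* and the *gain* of features $V$ are
$$\mathrm{Risk}_\ell(V)=\inf_h E\,\ell(Y,h(V)),\qquad G_\ell(V)=\inf_d E\,\ell(Y,d)-\mathrm{Risk}_\ell(V),$$
where $h$ ranges over all measurable predictors. Randomizing $h$ does not lower the risk. We write $\mathrm{ACC}(V)$ and $\mathrm{MSE}(V)$ for the best accuracy and mean squared error. The logarithmic loss is $\ell(y,d)=-\log d_y$, where $d$ is a positive probability vector. Its gain is $I(V;Y)$.

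Following Blackwell [13], we write $V'\preceq V$ if one Markov kernel carries the law of $V$ given $Y=y$ to the law of $V'$ given $Y=y$, for almost every $y$. In that case $G_\ell(V')\le G_\ell(V)$ for every loss.

### 2.2 Confounded anticausal tasks

We assume that
$$X=T(A,X_c),\qquad X_c\perp\!\!\!\perp A\mid Y,\tag{1}$$
where $T$ is measurable and each $T(a,\cdot)$ is one-to-one. This includes the linear and additive models
$$X=f(Y)+g(A)+W$$
of [6], with $W$ independent of $(A,Y)$ and $X_c=f(Y)+W$. It also includes site-specific rescalings and other invertible distortions.

The pairs $(X,A)$ and $(X_c,A)$ determine each other. A *task* is therefore specified by the joint law of $(A,Y)$ and the laws $P_y$ of $X_c$ given $Y=y$. Both are arbitrary, and the association between $A$ and $Y$ may come from causation or from selection.

A task has *overlap* if $P_A\otimes P_Y\ll P_{A,Y}$. For finite variables, this means that every class occurs at every level of the confounder.

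### 2.3 Residualization adjustments

A *residualization* is any variable
$$Z=r(X_c,A,U)\quad\text{such that}\quad Z\perp\!\!\!\perp A,$$
where $U$ is independent randomization. Thus $Z$ is any confounder-independent representation that can be computed from $X$ and $A$.

For example, consider the linear model $Y=\Gamma_{YA}A+W_Y$, $X=\Gamma Y+\Gamma_{XA}A+W$, with $A,W_Y,W$ independent. The linear residual $X_r=\Gamma W_Y+W$ is a residualization. With a binary outcome, linear residuals usually remain dependent on $A$, a point we return to in Section 5.

### 2.4 The causality-aware adjustment

The causality-aware features are $X_c$. In the additive model they are obtained by regressing $X$ on both $Y$ and $A$ and subtracting only $g(A)$.

Under overlap they are the best conditionally independent features. Indeed, if $V=r(X_c,A,U)$ satisfies $V\perp\!\!\!\perp A\mid Y$, then replacing $A$ by an independent copy does not change the law of $(V,Y)$. Hence $V\preceq X_c$.

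For linear learners the comparison is a routine calculation. Take the linear model above with $\operatorname{Var}(Y)=1$ and $s=\Gamma^T\operatorname{Cov}(W)^{-1}\Gamma$. By the Sherman–Morrison formula, least squares explains variance $s/(1+s)$ from $X_c$, while from $X_r$ it explains
$$\frac{s(1-R^2)^2}{1+s(1-R^2)}\le(1-R^2)\,\frac{s}{1+s}.\tag{2}$$

## 3 Results

Our first theorem shows that, for a binary outcome, the factor in (2) applies to every adjustment, learner, loss and noise distribution.

**Theorem 1.** *Let $Y$ be binary. Let $X_c^e$ be obtained by replacing $X_c$ with a missing-value symbol with probability $R^2$, independently of everything else. In every task, every residualization satisfies*
$$Z\preceq X_c^e.$$
*In particular,*
$$G_\ell(Z)\le(1-R^2)\,G_\ell(X_c)\qquad\text{for every loss }\ell.\tag{3}$$
*For each joint law of $(A,Y)$, no smaller constant is valid in (3).*

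This covers accuracy, cost-weighted errors and all proper scoring rules. It also places the ROC curve of every score computed from $Z$ below the optimal ROC curve of $X_c^e$, and so bounds the AUC.

To see where the factor comes from, let $\hat Y$ be a classifier independent of $A$. Put $u=\pi_1(A)$, and let $J(a)$ be the true positive rate minus the false positive rate in stratum $a$. Then
$$\operatorname{Cov}(\hat Y,Y)=E[u(1-u)J(A)],\qquad E[u(1-u)]=(1-R^2)\operatorname{Var}(Y).$$
The pooled difference of rates is thus $1-R^2$ times an average of the $J(a)$, each of which is attainable from $X_c$. The theorem extends this attenuation to the whole ROC curve. A classical relative is the attenuation of an odds ratio when an independent covariate is omitted [14].

A third class changes the answer.

**Theorem 2.** *Let $Y$ take $k\ge3$ values.*

*(a) A loss $\ell$ satisfies $G_\ell(Z)\le G_\ell(X_c)$ for all tasks with overlap and all residualizations if and only if there is a constant $c\ge0$ such that $G_\ell(V)=c\,I(V;Y)$ for every joint law of $(V,Y)$.*

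*(b) For every law of $(A,Y)$ with overlap under which $A$ and $Y$ are dependent, there are binary features $X_c$, a residualization $Z$ and a loss $\ell$ with $G_\ell(X_c)=0<G_\ell(Z)$.*

The "if" direction of (a) is a standard chain-rule argument; compare [11, 15]. The content of (a) is the converse, which assumes neither smoothness nor symmetry of the loss. It rules out accuracy and the Brier score, among others. Jiao et al. [16] characterize the logarithmic loss by a different axiom, concerning sufficient transformations of the outcome. There too, two classes are exceptional.

For accuracy, the failure has a sharp limit.

**Theorem 3.** *For every task with a finite outcome and every residualization,*
$$\mathrm{ACC}(X_c)\ge \mathrm{ACC}(Z)^2.$$
*For every integer $m\ge2$ and every $\varepsilon>0$, some task with overlap has a residualization with $\mathrm{ACC}(Z)\ge 1/m-\varepsilon$, while $\mathrm{ACC}(X_c)\le 1/m^2+\varepsilon$. Consequently, the supremum of $\mathrm{ACC}(Z)-\mathrm{ACC}(X_c)$, over all tasks and numbers of classes, is $1/4$.*

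Finally, consider several outcomes at once. Fix a pair $(Y,X_c)$ with $0<I_c:=I(X_c;Y)<\infty$. Take $n$ independent copies $(Y^n,X_c^n)$, and average the loss over the $n$ coordinates. The causality-aware risk is $\mathrm{Risk}_\ell(X_c)$ for every $n$.

Let $L_n$ be the infimum of $\mathrm{Risk}_\ell(Z)$ over all confounders with overlap satisfying $X_c^n\perp\!\!\!\perp A\mid Y^n$, and over all residualizations. Recall the distortion-rate function
$$D(\rho)=\inf\{E\,\ell(Y,V): I(Y;V)\le\rho\}.$$

**Theorem 4.** *Suppose that $\ell$ is bounded, or that $\ell$ is squared error and $EY^2<\infty$. Then $L_n\ge D(I_c)$ for all $n$, and*
$$\lim_{n\to\infty}L_n=D(I_c).$$
*Hence the causality-aware features are at least as good as every residualization, for all $n$ and all confounders, if and only if $\mathrm{Risk}_\ell(X_c)=D(I_c)$.*

The reason is that a confounder can act as a codebook. It allows the outcome to be decoded from the features while remaining independent of the decoded message. The condition $\mathrm{Risk}_\ell(X_c)=D(I_c)$ is familiar from the theory of uncoded transmission [17].

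**Corollary.** *Let $X_c=\Gamma Y+W$, where $\Gamma\ne0$, $\operatorname{Var}(Y)=1$, and $W$ is nondegenerate Gaussian noise independent of $(A,Y)$. Put $s=\Gamma^T\operatorname{Cov}(W)^{-1}\Gamma$.*

*(a) If $Y$ is Gaussian, then for every confounder and residualization,*
$$\mathrm{MSE}(Z)\ge\frac1{1+s(1-R^2)}\ge\frac1{1+s}=\mathrm{MSE}(X_c).$$

*(b) Under squared error, the guarantee in Theorem 4 holds for all $n$ if and only if $Y$ is Gaussian.*

The proofs are given in the Supplement.

## 4 Exact illustrations

**Three classes.** Let $A=\mathbf 1\{Y\le2\}$. Put $Z=X_c$ when $A=1$, and toss a fair coin when $A=0$. The table gives joint probabilities in units of $1/14$.

| | $Y=1$ | $Y=2$ | $Y=3$ |
|---|---|---|---|
| $X_c=+$ | 4 | 0 | 4 |
| $X_c=-$ | 2 | 2 | 2 |
| $Z=+$ | 4 | 0 | 3 |
| $Z=-$ | 2 | 2 | 3 |

Since $Z$ is uniform in both strata, it is a residualization. Its accuracy is $7/14$. The accuracy of $X_c$ is $6/14$, the same as that of a constant guess. The strict inequality survives a small perturbation that creates overlap (Lemma 2).

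**Linear residuals with a nonlinear learner.** Let $A$ and $W_Y$ be uniform signs and let $W$ be uniform on $(-1,1)$, all independent. For $0<\theta<1$ set
$$Y=\theta A+W_Y,\qquad X=Y+A+W.$$
This is a correctly specified linear model, with $X_c=Y+W$ and $X_r=W_Y+W$. The sign of $X_r$ reveals $W_Y$, so $\mathrm{MSE}(X_r)=\theta^2$.

The event $|X_c|<\theta$ has probability $\theta/2$. Given any such value of $X_c$, the outcome is uniform on $\pm(1-\theta)$. Hence
$$\frac{\mathrm{MSE}(X_c)}{\mathrm{MSE}(X_r)}\ge\frac{(1-\theta)^2}{2\theta}.$$
Nonlinear learners can therefore reverse the ranking in (2) by an unbounded factor.

## 5 Assessing an imperfect adjustment

**Approximate independence.** Let $Y$ be binary and $0\le\ell\le1$. Let $\hat Y$ be any finite-valued prediction computed from $(X,A)$, and put $\delta=E\,\mathrm{TV}(P_{\hat Y\mid A},P_{\hat Y})$. By Lemma 1, some residualization differs from $\hat Y$ with probability $\delta$. Theorem 1 then gives
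$$G_\ell(\hat Y)\le(1-R^2)\,G_\ell(X_c)+\delta.\tag{4}$$
This bounds the unconfounded gain $G_\ell(X_c)$ from below, without knowledge of $T$.

The correction is needed for linear residuals. If $X=Y$ and $\pi_1(A)\in\{1/4,3/4\}$, the residual $Y-\pi_1(A)$ reveals both $Y$ and $\pi_1(A)$. Our results reach classifiers built on such dependent residuals only through (4). They do not settle the conjecture of [6] for those classifiers.

**Misspecification.** Theorem 1 does not need the full strength of (1). Let $(X,A,Y)$ have any joint law with $Y$ binary. Suppose that, in each stratum, the class-conditional laws of $X$ can be obtained by a Markov kernel from those of one fixed variable $V$. The same proof gives $Z\preceq V^e$, where $V^e$ is $V$ erased with probability $R^2$.

Suppose also that $A$ is finite and every stratum is at least as informative as $V^e$. Stratum-specific kernels then produce features with the laws of $V^e$ that are independent of $A$ given $Y$. These features dominate every residualization.

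## 6 On the instability of the gains from residualization

Keep the map $r$ fixed, and move to a population in which $A$ and $Y$ have the same marginals but are independent. There $r(X_c,A,U)\preceq X_c$, while the law of $(X_c,Y)$ is unchanged. Every advantage of residualization in Theorems 2–4 therefore disappears under this shift. In the example behind Theorem 3 with $m=2$, the accuracy of the classifier falls from $1/2$ to $1/4$.

Thus a multiclass predictor can be exactly independent of the confounders and still owe half of its accuracy to their association with the outcome.

## 7 Final remarks

Under model (1), replacing a confounder-independent representation by the causality-aware features never worsens the best attainable performance when the outcome is binary or the loss is logarithmic. In these same cases, performance measured after enforcing independence is a valid lower bound on unconfounded performance. For every other loss on a finite outcome, both statements fail in some task.

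We have not determined the exact boundary in Theorem 3 between the points $(1/m,1/m^2)$, or the worst case for a fixed number of classes. The effect of estimating the adjustments from finite samples is also left open.

# SUPPLEMENT

## 1 Proof of Theorem 1

For $b>0$ define
$$\alpha_V(b)=\sup_{0\le\psi\le1}\big\{E[\psi(V)\mid Y=1]-b\,E[\psi(V)\mid Y=0]\big\}.$$
We use Blackwell's theorem for two classes [13]: $V'\preceq V$ if and only if $\alpha_{V'}(b)\le\alpha_V(b)$ for all $b>0$.

Let $\alpha'_V$ be the same function with the labels exchanged. Replacing $\psi$ by $1-\psi$ gives $\alpha_V(b)=1-b+b\,\alpha'_V(1/b)$. Since $R^2$ does not depend on the labeling, it suffices to treat $b\ge1$. For such $b$ we have $\alpha_{X_c^e}(b)=(1-R^2)\,\alpha_{X_c}(b)$.

### 1.1 The erasure bound

Fix $b=1+c\ge1$ and a test $\psi$. Write $\alpha=\alpha_{X_c}(b)\ge0$, $\pi=\pi_1$, $u=\pi_1(A)$, and
$$t_y(a)=\int E\,\psi(r(x,a,U))\,P_y(dx),\qquad \bar t_y=E[\psi(Z)\mid Y=y].$$
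By (1), $E[\psi(Z)\mid A,Y]=t_Y(A)$. For each fixed $a$, the numbers $t_0(a),t_1(a)$ are the rates of a test based on $X_c$. Therefore
$$t_1(a)\le b\,t_0(a)+\alpha.\tag{S1}$$
This is the only property of the strata that we need. In the misspecified setting of Section 5, define $t_y(a)$ from the law of $X$ given $A=a,Y=y$. Then (S1) holds with $\alpha=\alpha_V(b)$.

Since $Z\perp\!\!\!\perp A$, the quantity $q=E[\psi(Z)\mid A]$ is constant. By (S1),
$$q=(1-u)t_0(A)+u\,t_1(A)\le(1+cu)\,t_0(A)+\alpha u.$$
Together with $t_0\ge0$, this gives
$$t_0(A)\ge f(u):=\frac{(q-\alpha u)_+}{1+cu}.$$

On $[0,1]$ the function $(1-u)f(u)$ is nonincreasing and $1+cu$ is nondecreasing. Their covariance is thus nonpositive, by Chebyshev's association inequality. Hence
$$
\begin{aligned}
(1+c\pi)(1-\pi)\,\bar t_0&=E[1+cu]\;E[(1-u)t_0(A)]\\
&\ge E[1+cu]\;E[(1-u)f(u)]\\
&\ge E[(1+cu)(1-u)f(u)]\\
&\ge E[(1-u)(q-\alpha u)]\\
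&=(1-\pi)q-\alpha\,\pi(1-\pi)(1-R^2).
\end{aligned}
$$
Divide by $1-\pi$ and substitute $q=(1-\pi)\bar t_0+\pi\bar t_1$. After dividing by $\pi$, we obtain
$$\bar t_1-b\,\bar t_0\le(1-R^2)\,\alpha.$$

Taking the supremum over $\psi$ proves $Z\preceq X_c^e$. An erased observation has no gain, so $G_\ell(X_c^e)=(1-R^2)G_\ell(X_c)$, and (3) follows.

### 1.2 Sharpness

Fix any law of $(A,Y)$. Let $X_c=Y+W$, where $W$ is an independent fair bit. If $X_c\ne1$, then $X_c$ reveals $Y$ and we set $Z=Y$. If $X_c=1$, draw $Z$ from a Bernoulli$(1-u)$ distribution. Then $P(Z=1\mid A)=1/2$, so $Z$ is a residualization.

In every stratum the true and false positive rates of $Z$ differ by $1/2$. By the covariance identity in Section 3, the pooled rates differ by $(1-R^2)/2$.

For $\ell(y,d)=\mathbf 1\{y\ne d\}/\pi_y$, the gain is the total variation distance between the two class-conditional laws. Thus $G_\ell(X_c)=1/2$ and $G_\ell(Z)=(1-R^2)/2$. ∎

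## 2 Two lemmas

The first lemma is the usual maximal coupling, applied within strata.

**Lemma 1.** *Let $Z'=r(X_c,A,U)$ take values in a finite set, and let $q$ be a distribution on that set. There is a residualization $Z$ with law $q$ and $P(Z\ne Z')=E\,\mathrm{TV}(P_{Z'\mid A},q)$.*

*Proof.* Put $p_z(a)=P(Z'=z\mid A=a)$. Given $A=a$ and $Z'=z$, keep $z$ with probability $\min\{1,q_z/p_z(a)\}$. Otherwise redraw with probabilities proportional to $(q-p(a))_+$. In stratum $a$ the result has law $q$, and it differs from $Z'$ with probability $\mathrm{TV}(p(a),q)$. ∎

**Lemma 2.** *Let $Z$ be a finite-valued residualization in some task, and let $0<\eta<1$. There is a task with overlap and the same law of $(Y,X_c)$ that has a residualization $\tilde Z$ with*
$$P_{\tilde Z}=P_Z,\qquad \mathrm{TV}(P_{Y,\tilde Z},P_{Y,Z})\le2\eta.$$

*Proof.* Replace $P_{A,Y}$ by $(1-\eta)P_{A,Y}+\eta P_A\otimes P_Y$, and keep the laws $P_y$. The new task has overlap and the same law of $A$. The law of $(Y,X_c)$ given $A=a$ changes by at most $\eta$ in total variation.

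The map that defined $Z$ now produces a variable $Z'$ with $\mathrm{TV}(P_{Y,Z'},P_{Y,Z})\le\eta$ and $\mathrm{TV}(P_{Z'\mid A},P_Z)\le\eta$. Apply Lemma 1 with $q=P_Z$. ∎

When $Y$ and $Z$ are finite, a fixed predictor incurs only finitely many loss values. Any strict inequality $G_\ell(Z)>G_\ell(X_c)$ therefore persists in a task with overlap, for small $\eta$.

## 3 Proof of Theorem 2

### 3.1 The logarithmic loss

In every task, with any outcome space,
$$I(Z;Y)\le I(Z;Y,A)=I(Z;Y\mid A)\le I(X_c;Y\mid A)\le I(X_c;Y,A)=I(X_c;Y).\tag{S2}$$
The first equality uses $Z\perp\!\!\!\perp A$, the middle inequality is data processing, and the last equality uses (1). This proves the "if" direction of (a).

### 3.2 No other loss has the property

Assume that the guarantee holds for $\ell$. By Lemma 2, it also holds for finite-valued residualizations in tasks without overlap.

On the probability simplex define $F(p)=-\inf_d\sum_y p_y\ell(y,d)$. This function is finite, convex and lower semicontinuous. The infimum can be restricted to a countable set of decisions, so measurable near-minimizers exist and
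$$G_\ell(V)=E\,F(P_{Y\mid V})-F(\pi).\tag{S3}$$
We show that the Hessian of $F$ is a constant multiple of the Fisher metric. Identifying this metric through a contraction property is an idea that goes back to Čencov [18].

**Step 1: a family of tasks.** Let $\pi$ be in the open simplex, and let $v\in\mathcal V=\{v:\sum_yv_y=0\}$. Fix $i\ne j$, write $e=e_i-e_j$ for the difference of the coordinate vectors, and put
$$\tau=\frac{v_i+v_j}{\pi_i+\pi_j},\qquad \kappa_\pi(v)=\frac{\pi_jv_i-\pi_iv_j}{\pi_i+\pi_j}.$$
For small $\varepsilon>0$, define a task by
$$P(X_c=\pm,\,Y=y)=\tfrac12(\pi_y\pm\varepsilon v_y),\qquad A=\mathbf 1\{Y\in\{i,j\}\}.$$
Write $\Delta_vF(\pi)=F(\pi+v)+F(\pi-v)-2F(\pi)$. By (S3), $G_\ell(X_c)=\frac12\Delta_{\varepsilon v}F(\pi)$.

Let $Z=X_c$ when $A=1$. When $A=0$, draw $Z$ independently from the law of $X_c$ given $A=1$. Then $Z$ is a residualization, and Bayes' rule gives
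$$P(Z=\pm)=\frac{1\pm\varepsilon\tau}2,\qquad P_{Y\mid Z=\pm}=\pi\pm\frac{\varepsilon\,\kappa_\pi(v)}{1\pm\varepsilon\tau}\,e.$$

Fix $\gamma>0$, and let $\pi$ range over a compact subset of the open set $O=\{\pi:|\kappa_\pi(v)|>\gamma\}$. For all sufficiently small $\varepsilon$, uniformly on that subset, the segment joining the two posteriors contains both points $\pi\pm\varepsilon\gamma e$. Convexity gives $G_\ell(Z)\ge\frac12\Delta_{\varepsilon\gamma e}F(\pi)$. The assumed guarantee therefore yields
$$\Delta_{\varepsilon\gamma e}F(\pi)\le\Delta_{\varepsilon v}F(\pi).$$

Multiply by a smooth nonnegative function with compact support in $O$, and integrate. Move the differences onto that function, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives
$$\gamma^2\,\partial_e^2F\le\partial_v^2F\quad\text{on }O,\tag{S4}$$
in the sense of distributions.

**Step 2: the Hessian is pointwise proportional to the Fisher metric.** The distributional Hessian of a convex function is a positive semidefinite matrix of Radon measures [19, §6.3]. Write it as $Q_\pi\,\mu(d\pi)$, where $\mu$ is its trace and $Q_\pi$ is a symmetric bilinear form on $\mathcal V$.

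Apply (S4) to all rational $v$ and $\gamma$, and then use continuity in $v$. For $\mu$-almost every $\pi$ and every pair $i\neq j$,
$$Q_\pi(v,v)-\kappa_\pi(v)^2\,Q_\pi(e,e)\ge0\qquad\text{for all }v\in\mathcal V.$$
Since $\kappa_\pi(e)=1$, this nonnegative quadratic form vanishes at $e$. So $e$ lies in its kernel:
$$Q_\pi(e,v)=Q_\pi(e,e)\,\kappa_\pi(v).$$

The Fisher metric $\Phi_\pi(v,v')=\sum_yv_yv'_y/\pi_y$ satisfies the same identity, by direct calculation. Hence there are numbers $c_{ij}=c_{ji}\ge0$ with
$$Q_\pi(e_i-e_j,\cdot)=c_{ij}\,\Phi_\pi(e_i-e_j,\cdot).$$
For distinct $i,j,l$, linearity and the nondegeneracy of $\Phi_\pi$ give
$$c_{ij}(e_i-e_j)+c_{jl}(e_j-e_l)=c_{il}(e_i-e_l).$$
Thus $c_{ij}=c_{jl}=c_{il}$, and all these numbers agree. The vectors $e_i-e_j$ span $\mathcal V$, so the Hessian of $F$ equals $\Phi\,\nu$ for a nonnegative Radon measure $\nu$.

**Step 3: the multiple is constant.** Use affine coordinates on the open simplex, which has dimension $k-1$. Both $\Phi\nu$ and $\Phi$ are Hessians, the latter of $\sum_y\pi_y\log\pi_y$. Symmetry of third derivatives gives
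$$\partial_t(\Phi_{rs}\nu)=\partial_r(\Phi_{ts}\nu),\qquad \partial_t\Phi_{rs}=\partial_r\Phi_{ts}.$$
It follows that $\Phi_{rs}\,\partial_t\nu=\Phi_{ts}\,\partial_r\nu$. Multiply by the smooth function $(\Phi^{-1})_{rs}$ and sum over $r$ and $s$:
$$(k-1)\,\partial_t\nu=\partial_t\nu.$$
Because $k\ge3$, all derivatives of $\nu$ vanish. So $\nu$ is a constant $c\ge0$ times Lebesgue measure.

Consequently, $F(p)-c\sum_yp_y\log p_y$ is affine on the open simplex. A finite lower semicontinuous convex function is continuous along segments, so the identity extends to the boundary. By (S3), $G_\ell(V)=c\,I(V;Y)$. This proves (a).

### 3.3 Every confounder admits a reversal

Put $w_y=\pi_y(A)/\pi_y$, so that $\sum_y\pi_yw_y=1$. If all the $w_y$ were almost surely equal, they would equal 1, and $A$ would be independent of $Y$. Hence some event $B=\{w_j>w_l\}$ has positive probability.

Choose $i\notin\{j,l\}$ and let $X_c=\mathbf 1\{Y=i\}$. Define a binary $Z$ by
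$$P(Z=1\mid X_c,A)=\tfrac12+\tfrac12\,\mathbf 1_B\,\big(X_c-\pi_i(A)\big).$$
Then $P(Z=1\mid A)=1/2$, so $Z$ is a residualization. Overlap gives $\pi_i(A)>0$ almost surely, and therefore
$$P(Z=1\mid Y=l)-P(Z=1\mid Y=j)=\tfrac12E\big[\mathbf 1_B\,\pi_i(A)(w_j-w_l)\big]>0.$$

Take decisions $d\in\{j,l\}$ and the loss $\ell(y,d)=\mathbf 1\{y\in\{j,l\},\,y\ne d\}/\pi_y$. Its gain is $\mathrm{TV}(P_{V\mid Y=j},P_{V\mid Y=l})$, which is zero for $X_c$ and positive for $Z$. ∎

## 4 Proof of Theorem 3

Let $\hat Y=h(Z)$ be a classifier and put $q_y=P(\hat Y=y)$. Let $c_y(a)$ be the probability that $h(r(X_c,a,U))=y$ when $X_c\sim P_y$. Independence of $\hat Y$ and $A$ gives
$$\pi_y(A)\,c_y(A)=P(\hat Y=Y=y\mid A)\le q_y.$$
By the Cauchy–Schwarz inequality,
$$P(\hat Y=Y=y)^2\le E[c_y(A)]\;E[\pi_y(A)^2c_y(A)]\le q_y\,\pi_y\,E[c_y(A)].$$
Take square roots, sum over $y$, and apply Cauchy–Schwarz again:
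$$P(\hat Y=Y)^2\le\sum_y\pi_y\,E[c_y(A)].$$
The right side is the accuracy of $h(r(X_c,A',U))$, where $A'$ is an independent copy of $A$. This randomized classifier uses only $X_c$, so its accuracy is at most $\mathrm{ACC}(X_c)$.

For sharpness, let $A$ be uniform on $\{1,\dots,m\}$. Given $A$, set $Y=A$ with probability $1/m$, and otherwise draw $Y$ uniformly from $N$ further classes. Let $X_c=\mathbf 1\{Y\le m\}$.

Put $Z=A$ if $X_c=1$. Otherwise draw $Z$ uniformly from $\{1,\dots,m\}\setminus\{A\}$. Then $Z$ is uniform given $A$, and
$$P(Z=Y)=\frac1m,\qquad \mathrm{ACC}(X_c)=\frac1{m^2}+\frac{1-1/m}{N}.$$
Take $N$ large and apply Lemma 2. Finally, $x-x^2\le1/4$ for all $x$, and the example with $m=2$ approaches this value. ∎

## 5 Proofs of Theorem 4 and the Corollary

The function $D$ is finite, convex and nonincreasing, and hence continuous on $(0,\infty)$. We use two theorems of Shannon in the following forms [20].

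1. *Source coding.* For $\rho,\varepsilon>0$ and all large $n$, some map $Q_n$ with at most $e^{n\rho}$ values has average loss at most $D(\rho)+\varepsilon$ when $Q_n(Y^n)$ is used to predict $Y^n$.
2. *Random channel coding.* Let $\rho'<I_c$, and draw $\lceil e^{n\rho'}\rceil$ codewords independently from $P_Y^{\otimes n}$. Send a uniformly chosen codeword through the memoryless channel $(P_y)$. Its index can be recovered from the codebook and the output with error probability tending to zero.

### 5.1 The lower bound

Let $\hat Y^n=h(Z)$. Independence of the $Y_i$ and (S2) give
$$\sum_iI(Y_i;\hat Y_i)\le I(Y^n;\hat Y^n)\le nI_c.$$
By convexity and monotonicity of $D$, the average loss is at least $D(I_c)$. This part does not use overlap.

### 5.2 A confounder that attains the bound

Fix $0<\rho<\rho'<I_c$ and $\varepsilon>0$, and take $Q_n$ from the source coding theorem. For squared error, add the zero vector to its range and map to a nearest point. This does not increase the loss, and it ensures $\|Q_n(y)\|\le2\|y\|$. Let $M\le e^{n\rho}+1$ be the size of the range, and put $N=\lceil e^{n\rho'}\rceil$.

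Let the confounder be a list $A=(Y^{(1)},\dots,Y^{(N)})$ of independent draws from $P_Y^{\otimes n}$. Set $Y^n=Y^{(J)}$, where $J$ is an independent uniform index, and generate $X_c^n$ from $Y^n$. Then $(Y^n,X_c^n)$ has the required law, and $X_c^n\perp\!\!\!\perp A\mid Y^n$.

Let $Z^*=Q_n(Y^n)$, and let $q$ be its law. Given $A$, the law of $Z^*$ is the empirical distribution of $N$ independent draws from $q$. Therefore
$$E\,\mathrm{TV}(P_{Z^*\mid A},q)\le\frac12\sum_z\sqrt{q_z/N}\le\frac12\sqrt{M/N}\longrightarrow0.$$

Let $\hat J$ be the index decoded from $(X_c^n,A)$, and put $Z'=Q_n(Y^{(\hat J)})$. Then $P(Z'\ne Z^*)\to0$, and so $E\,\mathrm{TV}(P_{Z'\mid A},q)\to0$. Apply Lemma 1, and then Lemma 2 with $\eta=1/n$. We obtain a task with overlap and a residualization $\tilde Z$, with law $q$, such that
$$\mathrm{TV}(P_{Y^n,\tilde Z},P_{Y^n,Z^*})\longrightarrow0.$$

Couple these two pairs so that they agree outside an event of vanishing probability. For a bounded loss, that event contributes $o(1)$ to the risk.

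For squared error, the variables $\|Y^n\|^2/n$ are uniformly integrable. So are the variables $\|\tilde Z\|^2/n$, since they have the law of $\|Q_n(Y^n)\|^2/n\le4\|Y^n\|^2/n$. The contribution is again $o(1)$.

Thus $\limsup_nL_n\le D(\rho)+\varepsilon$. Let $\varepsilon\downarrow0$ and $\rho\uparrow I_c$. The last assertion of the theorem follows because $\mathrm{Risk}_\ell(X_c)\ge D(I_c)$, by data processing. ∎

### 5.3 Gaussian noise

We may replace $X_c$ by the sufficient statistic $S=\Gamma^T\operatorname{Cov}(W)^{-1}X_c/s$. After centering the noise, $S=Y+N(0,1/s)$.

If $Y$ is Gaussian, then $D(\rho)=e^{-2\rho}$ and $I_c=\frac12\log(1+s)$. Hence $\mathrm{MSE}(X_c)=1/(1+s)=D(I_c)$, which is the "if" direction of (b). By (S2), the Gaussian capacity bound and Jensen's inequality,
$$I(Z;Y)\le I(S;Y\mid A)\le\tfrac12E\log\big(1+s\operatorname{Var}(Y\mid A)\big)\le\tfrac12\log\big(1+s(1-R^2)\big).$$
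Since $\mathrm{MSE}(Z)\ge D(I(Z;Y))$, this proves (a).

Conversely, suppose that $\mathrm{MSE}(X_c)=D(I_c)$. We apply the matching argument of [17]. Choose a supporting line of $D$ at $I_c$, so that
$$D(\rho)+\beta\rho\ge D(I_c)+\beta I_c\qquad\text{for all }\rho\ge0.$$
We have $\beta>0$, because $D(\rho)\to0$ as $\rho\to\infty$ while $\mathrm{MSE}(X_c)>0$.

Put $m(x)=E[Y\mid S=x]$. For a Markov kernel $K$ from $Y$ to a real variable $S'$, define
$$\Lambda(K)=E\big(Y-m(S')\big)^2+\beta\,E\,\mathrm{KL}\big(K(\cdot\mid Y)\,\|\,P_S\big).$$
The expected divergence is at least $I(Y;m(S'))$, so $\Lambda(K)\ge D(I_c)+\beta I_c$. The true Gaussian kernel attains this value.

By the Gibbs variational principle, the minimizing kernel is unique for almost every $y$, and is proportional to $\exp\{-(y-m(x))^2/\beta\}\,P_S(dx)$. Let $p$ be the density of $S$. For $P_Y$-almost every $y$ and almost every $x$,
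$$-\frac s2(x-y)^2=\log p(x)-\frac{(y-m(x))^2}{\beta}+C(y).$$

Subtracting this identity at two distinct values of $y$ shows that $m$ is affine. The identity then shows that $\log p$ is quadratic, so $S$ is Gaussian. Dividing its characteristic function by that of the noise shows that $Y$ is Gaussian. ∎
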